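\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\OO}{\Omega_{\mathrm O}}
\newcommand{\MO}{M_{\mathrm O}}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}

\begin{document}

\title{Short proofs for two worst-case obstacle problems\\ for partially hinged plates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berchio, Feo and Grimaldi proved that a partially hinged plate confined by obstacles admits worst forces, best reinforcements and best obstacles. They also found the height below which guides along the free edges reduce the torsion. We give short, self-contained proofs of these results. Existence follows from the continuity of a projection and from two elementary estimates. The critical height is identified with the best constant in a Sobolev inequality for odd functions, which we compute without the Green function. The same argument removes a restriction on the position of the loads.
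\end{abstract}

\section{Introduction}

A rectangular plate with two hinged and two free edges was proposed in \cite{FeGa} as a model for the deck of a bridge. Its torsion is measured by the \emph{gap function}, the difference between the displacements of the free edges, see \cite{BBG,BBGZ}. Berchio, Feo and Grimaldi \cite{BFG} added obstacles to this model and posed two worst-case problems. In the first one a reinforcement is chosen so as to minimize the largest displacement. In the second one the obstacles are chosen so as to minimize the largest gap.

The main result of \cite{BFG} has two parts. The first is that both problems have solutions \cite[Theorems 3.1, 3.4, 4.1, 4.3]{BFG}. The second solves the problem for the gap explicitly under antisymmetric concentrated loads: for obstacles of height at least $\gamma$ on the free edges the optimal value is $2\min\{\gamma,M\}$, where $M$ is the sum of an explicit series \cite[Theorems 4.10, 4.11, Corollary 4.12]{BFG}. We reprove both parts, using no statement from \cite{BFG}.

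In \cite{BFG} existence rests on joint continuity with respect to the force and the design, obtained by passing to weak limits in variational inequalities whose coefficients or constraints vary. Separate continuity is enough, and it requires no such passage to the limit. The displacement is the projection of the unconstrained solution onto a convex set, and its dependence on the design is estimated by adding two variational inequalities. These devices are classical, see \cite{LS,Daniel}; the rescaling of test functions in Proposition \ref{obst} is taken from \cite{BFG}.

The larger saving concerns the explicit solution. In \cite{BFG} it depends on the Fourier expansion of the Green function \cite{BF2} and on three results of Berchio and Falocchi \cite[Theorem 2.3, Proposition 5.1, Lemma 5.4]{BF1}, which locate the worst concentrated load within a certain subset of the plate. We replace all of them by Proposition \ref{sharp}, whose proof has three steps. Loads on the edges are computed by separation of variables. The midpoint is shown to be the worst position by the Fej\'er--Jackson inequality. Interior loads need no computation, because they are edge loads for a narrower plate.

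The series for edge loads, and the use of the Cauchy--Schwarz inequality to compare them, come from Berchio, Buoso, Gazzola and Zucco \cite[Section 5]{BBGZ}, where maximality at the midpoint is conjectured. The second and third steps are, to our knowledge, new in this problem. They prove that conjecture and locate the worst concentrated load in the whole plate, a question treated numerically in \cite[Conjecture 5]{AG} and partially answered in \cite{BF1}.

Two details of the statements in \cite{BFG} need correction. The bars of a cross-type reinforcement must be allowed to touch, and the last inequality of \cite[Theorem 4.10]{BFG} needs an assumption on the position of the obstacles. Counterexamples are given in Remarks \ref{touch} and \ref{last}.

Section \ref{setting} fixes the framework. Section \ref{real} deals with reinforcements. Section \ref{artificial} deals with optimal obstacles: their existence is proved in Section \ref{ex2}, and the explicit solution is obtained in Section \ref{explicit}.

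\section{The obstacle problem as a projection}\label{setting}

Let $\Omega=(0,\pi)\times(-l,l)$ with $l>0$, and let $\sigma\in(0,1)$. For measurable $E\subset\Omega$ put
\[
(u,v)_E:=\int_E\big(\sigma\,\Delta u\,\Delta v+(1-\sigma)\,D^2u:D^2v\big)\,dxdy,\qquad \|u\|_E^2:=(u,u)_E .
\]
We omit the subscript when $E=\Omega$. This is the bilinear form of \cite{BFG}, written so that the energy density is visibly nonnegative. On
\[
H:=H^2_*(\Omega)=\{v\in H^2(\Omega): v=0\text{ on }\{0,\pi\}\times(-l,l)\}
\]
the norm $\|\cdot\|$ is equivalent to the $H^2$ norm \cite[Lemma 4.1]{FeGa}. Thus $H$ embeds compactly into $C^0(\overline\Omega)$, and $\|v\|_\infty\le S\|v\|$ for some $S>0$. Forces are elements of $\mathcal M:=(C^0(\overline\Omega))'$.

Given a nonempty closed set $\OO\subset\overline\Omega$ and continuous obstacles $\psi_-\le0\le\psi_+$ on it, the admissible displacements form the closed convex set
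\[
K:=\{v\in H:\psi_-\le v\le\psi_+\text{ in }\OO\},\qquad 0\in K .
\]
Let $a$ be a scalar product on $H$ equivalent to $(\cdot,\cdot)$. For $f\in\mathcal M$ define the unconstrained solution $v_f\in H$ by $a(v_f,\phi)=\langle f,\phi\rangle$ for all $\phi\in H$. Completing the square shows that the minimizer $u_f$ of $\frac12a(u,u)-\langle f,u\rangle$ over $K$ is the $a$-projection of $v_f$ onto $K$. It is characterized by
\begin{equation}\label{VI}
a(u_f,\varphi-u_f)\ge\langle f,\varphi-u_f\rangle\qquad\forall\varphi\in K .
\end{equation}
If $\psi_-=-\psi_+$, then $K=-K$ and so $u_{-f}=-u_f$.

\begin{prop}\label{force}
If $f_n\rightharpoonup^* f$ in $\mathcal M$, then $v_{f_n}\to v_f$ and $u_{f_n}\to u_f$ in $H$. Hence, for every continuous $J:H\to\mathbb R$, the map $f\mapsto J(u_f)$ attains its maximum on each nonempty, sequentially weakly* compact subset of $\mathcal M$.
\end{prop}

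\begin{proof}
The functions $d_n=v_{f_n}-v_f$ tend to $0$ weakly in $H$, hence uniformly. Since $\{f_n\}$ is bounded, $a(d_n,d_n)=\langle f_n-f,d_n\rangle\to0$. Finally, the projection onto $K$ is nonexpansive.
\end{proof}

\section{The worst-case problem for the amplitude}\label{real}

Here $\OO=\overline\Omega$ and the obstacles are fixed. Let $0<\alpha<1<\beta$. For an open set $D\subset\Omega$ put
\[
\rho_D:=\alpha+(\beta-\alpha)\chi_D,\qquad a_D(u,v):=\alpha(u,v)+(\beta-\alpha)(u,v)_D,
\]
and let $u_{f,D}$ be the minimizer over $K$ of one of the energies
\[
\mathbb E_1(u):=\tfrac12a_D(u,u)-\langle f,u\rangle,\qquad
\mathbb E_2(u):=\tfrac12\|u\|^2-\int_\Omega\rho_Dfu\,dxdy .
\]
The class $\F$ of forces is the closed unit ball of $L^p(\Omega)$, with $1<p\le\infty$. For $\mathbb E_1$ it may also be the closed unit ball of $\mathcal M$. The problem is
\begin{equation}\label{P1}
\A_D^\infty:=\max_{f\in\F}\|u_{f,D}\|_\infty,\qquad \A^\infty:=\min_{D\in\mathcal D}\A_D^\infty ,
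\end{equation}
where $\mathcal D$ is one of the following classes, which originate in \cite[Definition 3.1]{BBGZ}.

\begin{dfn}\label{classes}
Fix one of the four types below, together with its parameters $N,N',\mu,\varepsilon,L$. The class $\mathcal D$, assumed nonempty, consists of the sets $D\subset\Omega$ of that type with $|D|=|\Omega|\frac{1-\alpha}{\beta-\alpha}$.
\begin{itemize}
\item[(a)] \emph{Crosses}: unions of $N$ pairwise disjoint bars $(x_i-\mu,x_i+\mu)\times(-l,l)$ and of $N'$ pairwise disjoint bars $(0,\pi)\times(y_j-\varepsilon,y_j+\varepsilon)$.
\item[(b)] \emph{Tiles}: unions of $N$ open rectangles of inradius at least $\varepsilon$.
\item[(c)] \emph{Networks}: sets $\{q\in\Omega:\operatorname{dist}(q,\Sigma)<\varepsilon\}$, with $\Sigma\subset\overline\Omega$ closed, connected and $\mathcal H^1(\Sigma)\le L$.
\item[(d)] \emph{Trusses}: open sets $D$ such that each point of $\partial D$ is the vertex of an open cone, of opening and radius $\varepsilon$, contained in $D$.
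\end{itemize}
\end{dfn}

\subsection{Existence of worst forces and best reinforcements}

\begin{thm}\label{T1}
For every open $D\subset\Omega$ the maximum in \eqref{P1} is attained. If $\psi_-=-\psi_+$, the set of maximizers is invariant under $f\mapsto-f$. For every class in Definition \ref{classes} the minimum in \eqref{P1} is attained.
\end{thm}

The dependence on $D$ is controlled by the following estimate.

\begin{prop}\label{reinf}
Let $u=u_{f,D}$, $u'=u_{f,D'}$ and $E=D\triangle D'$. Then
\[
\|u'-u\|\le\frac{\beta-\alpha}{\alpha}\,\|u\|_{E}\quad\text{for }\mathbb E_1,\qquad
\|u'-u\|\le(\beta-\alpha)S\,\|f\|_{L^1(E)}\quad\text{for }\mathbb E_2 .
\]
\end{prop}

\begin{proof}
Test the inequality \eqref{VI} for $u$ with $u'$, test the one for $u'$ with $u$, and add. With $d=u'-u$ we get, respectively,
\begin{gather*}
\alpha\|d\|^2\le a_{D'}(d,d)\le a_D(u,d)-a_{D'}(u,d)\le(\beta-\alpha)\|u\|_E\|d\|,\\
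\|d\|^2\le\int_\Omega(\rho_{D'}-\rho_D)fd\le(\beta-\alpha)S\|f\|_{L^1(E)}\|d\| .\qedhere
\end{gather*}
\end{proof}

We also need a purely geometric fact, which \cite{BFG} quotes from \cite[Theorem 3.2]{BBGZ}. For completeness we recall a standard proof in Section \ref{geom}.

\begin{lem}\label{compact}
Each class $\mathcal D$ is compact for the $L^1$ convergence of characteristic functions.
\end{lem}

\begin{proof}[Proof of Theorem \ref{T1}]
Both $\F$ and, in the $L^p$ case, $\rho_D\F$ are sequentially weakly* compact in $\mathcal M$. So Proposition \ref{force} gives a worst force, and $u_{-f}=-u_f$ gives the symmetry. For fixed $f$ and $D$, the bounds in Proposition \ref{reinf} tend to $0$ as $|E|\to0$. Thus $D\mapsto\A_D^\infty$ is a supremum of continuous functions. It is therefore lower semicontinuous, and has a minimum on the compact set $\mathcal D$.
\end{proof}

\subsection{About the classes of reinforcements}\label{geom}

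We use two classical theorems, see \cite[Section 4.4]{AT}. By Blaschke's theorem, every sequence of nonempty compact subsets of $\overline\Omega$ has a subsequence converging in the Hausdorff distance. By Go\l\k{a}b's theorem, if the sets are connected, then so is the limit, and $\mathcal H^1$ is lower semicontinuous along the subsequence.

\begin{proof}[Proof of Lemma \ref{compact}]
Given $\{D_n\}\subset\mathcal D$, it suffices to find a set $D$ of the same type such that $\chi_{D_n}\to\chi_D$ a.e.\ along a subsequence. In cases (a) and (b), let the vertices of the rectangles converge.

In case (c), let $\Sigma_n\to\Sigma$. Then $\Sigma$ is admissible, and the characteristic functions converge outside $Z=\{\operatorname{dist}(\cdot,\Sigma)=\varepsilon\}$. Each point of $Z$ lies on the boundary of an open disc disjoint from $Z$. So $Z$ has no density points, and $|Z|=0$.

In case (d), let $\overline\Omega\setminus D_n\to F$ and put $D=\Omega\setminus F$. Each point of $D$ lies in $D_n$ for large $n$. If $q$ is a subsequential limit of points $q_n\in\partial D_n$, then, letting the axes of the cones at $q_n$ converge, we find a cone in $D$ with vertex $q$. This applies to every $q\in\partial D$, since $q$ is approached both by points of $D_n$ and by points of its complement. Hence $D$ is of type (d), and $|\partial D|=0$ by the density theorem. It would also apply to a point $q\in\Omega\setminus\overline D$ lying in infinitely many $D_n$, so there is no such point.
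\end{proof}

\begin{rem}\label{touch}
In \cite{BFG} parallel bars are strictly separated. That class is not closed, and the minimum may fail to exist. Take $\mathbb E_2$, $p=\infty$, $N=2$, $N'=1$, $4\mu<\pi$, $\varepsilon<l$, and $\alpha,\beta$ matching the common area of the crosses. Let $\psi_\pm=\pm\Lambda\sqrt{(x-4\mu)_+}$ and $V=\{v\in H:v=0\text{ for }x\le4\mu\}\supset K$. Since $H\subset C^{0,1/2}(\overline\Omega)$, for large $\Lambda$ all minimizers over $V$ lie in $K$. Then $\A_D^\infty=\max_q\int_\Omega\rho_D|g_q|$, where $g_q$ represents $\delta_q$ in $V$. A nonzero $g_q$ is biharmonic, hence analytic and a.e.\ nonzero, in $(\Omega\cap\{x>4\mu\})\setminus\{q\}$. So moving two separated bars to $x_1=\mu$, $x_2=3\mu$ strictly decreases $\A_D^\infty$. By continuity the decrease persists when they are slightly separated again.
\end{rem}

\section{The worst-case problem for the gap}\label{artificial}

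From now on $a=(\cdot,\cdot)$, the closed set $\OO$ is arbitrary, and the pair $\psi=(\psi_-,\psi_+)$ varies. We write $K_\psi$ and $u_{f,\psi}$ for $K$ and $u_f$. The gap function of $\phi\in H$ and the maximal gap are
\[
\G_\phi(x):=\phi(x,l)-\phi(x,-l),\qquad \G^\infty_{f,\psi}:=\max_{[0,\pi]}|\G_{u_{f,\psi}}| .
\]

\subsection{Existence of worst forces and best obstacles}\label{ex2}

Fix $\kappa_\pm\ge\gamma_\pm>0$ and a H\"older exponent $\tau\in(0,1)$. Let $\mathrm O$ be the set of continuous pairs with $\psi_-\le-\gamma_-$ and $\psi_+\ge\gamma_+$ in $\OO$. Let $\Psi\subset\mathrm O$ be defined by $\|\psi_\pm\|_{C^{0,\tau}(\OO)}\le\kappa_\pm$. With $\F$ the closed unit ball of $\mathcal M$, the problem is
\begin{equation}\label{P2}
\G^\infty_\psi:=\max_{f\in\F}\G^\infty_{f,\psi},\qquad \G^\infty:=\min_{\psi\in\Psi}\G^\infty_\psi .
\end{equation}

\begin{thm}\label{T2}
For every $\psi\in\mathrm O$ the maximum in \eqref{P2} is attained. If $\psi_-=-\psi_+$, the set of maximizers is invariant under $f\mapsto-f$. The minimum in \eqref{P2} is attained.
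\end{thm}

Again one estimate suffices.

\begin{prop}\label{obst}
Let $\psi,\psi'\in\mathrm O$, $\delta=\max_\pm\|\psi_\pm-\psi'_\pm\|_\infty$ and $\gamma=\min\{\gamma_-,\gamma_+\}$. Then
\[
\|u_{f,\psi}-u_{f,\psi'}\|^2\le\frac{2\delta}{\gamma}\,\|v_f\|^2 .
\]
\end{prop}

\begin{proof}
Write $u,u',v$ for $u_{f,\psi},u_{f,\psi'},v_f$. Since $0$ is admissible, $\|v-u\|\le\|v\|$ and $\|u'\|\le\|v\|$. With $\theta=\gamma/(\gamma+\delta)$ we have $\theta|\psi'_\pm|\le|\psi_\pm|$, so $\theta u'\in K_\psi$. Testing \eqref{VI} with it gives
\[
(v-u,u'-u)\le(1-\theta)(v-u,u')\le\frac\delta\gamma\,\|v\|^2 .
\]
Exchange $u$ and $u'$ and add.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The first two claims follow from Proposition \ref{force} and $u_{-f}=-u_f$. By Proposition \ref{obst}, $\psi\mapsto\G^\infty_\psi$ is a supremum of functions continuous in the uniform norm. It has a minimum on $\Psi$, which is compact by the Ascoli--Arzel\`a theorem.
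\end{proof}

\subsection{Explicit worst forces and best obstacles}\label{explicit}

Let $L_\pm=[0,\pi]\times\{\pm l\}$ be the free edges, and let $\phi^o(x,y)=\frac12(\phi(x,y)-\phi(x,-y))$. A force $f$ is \emph{odd} if $\langle f,\phi\rangle=\langle f,\phi^o\rangle$ for all $\phi$. In that case $v_f$ is odd in $y$, because the reflection $y\mapsto-y$ is an isometry of $H$. The basic examples are
\[
T_{\xi,\eta}:=\tfrac12\big(\delta_{(\xi,\eta)}-\delta_{(\xi,-\eta)}\big),\qquad v_{\xi,\eta}:=v_{T_{\xi,\eta}},\qquad (\xi,\eta)\in\overline\Omega .
\]
By definition,
\begin{equation}\label{repr}
(v_{\xi,\eta},\phi)=\phi^o(\xi,\eta)\qquad\forall\phi\in H,
\end{equation}
and $v_{\xi,\eta}\in H$ depends continuously on $(\xi,\eta)$ by Proposition \ref{force}. Put
\[
h(z):=(3+\sigma)\coth z+\frac{(1-\sigma)z}{\sinh^2z},\qquad c_m:=\frac{2}{\pi(1-\sigma)\,m^3\,h(ml)},
\]
and
\begin{equation}\label{M}
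M=M(l):=\sum_{m\text{ odd}}c_m=\frac4\pi\sum_{m\text{ odd}}\frac{\sinh^2(ml)}{m^3(1-\sigma)\,[(3+\sigma)\sinh(2ml)+2ml(1-\sigma)]}\,.
\end{equation}

In this section a single function $\psi$ stands for the pair $(-\psi,\psi)$. Fix $\gamma>0$, and let $\Psi_\gamma$ be any family of continuous functions $\psi\ge\gamma$ on $\OO$ that contains the constant $\gamma$. Let $\tilde\Omega\subset\overline\Omega$ be any closed set containing $\{\frac\pi2\}\times[-l,l]$. These assumptions cover the choices made in \cite{BFG}, and also allow $\tilde\Omega=\overline\Omega$. Define
\[
\tilde\G^\infty:=\inf_{\psi\in\Psi_\gamma}\ \max_{(\xi,\eta)\in\tilde\Omega}\G^\infty_{T_{\xi,\eta},\psi},\qquad
\MO:=\max_{(\xi,\eta)\in\tilde\Omega}\ \max_{\OO}|v_{\xi,\eta}| .
\]
A pair $(f,\psi)$ is \emph{optimal} if $\psi$ attains the infimum and $f$ is a worst force for $\psi$.

\begin{thm}\label{T3}
The following statements hold.
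\begin{itemize}
\item[(i)] $\MO\le M$, with equality if and only if $\OO$ contains one of the points $(\frac\pi2,\pm l)$.
\item[(ii)] If $\gamma\ge\MO$, then $u_{T_{\xi,\eta},\psi}=v_{\xi,\eta}$ for all $(\xi,\eta)\in\tilde\Omega$ and $\psi\in\Psi_\gamma$. Moreover, $T_{\pi/2,\pm l}$ are worst forces for every $\psi\in\Psi_\gamma$, and $\tilde\G^\infty=2M$.
\item[(iii)] If $\OO=L_+\cup L_-$, then $\tilde\G^\infty=2\min\{\gamma,M\}$, and $(T_{\pi/2,\bar\eta},\gamma)$ is an optimal pair for some $\bar\eta\in(0,l]$.
\end{itemize}
\end{thm}

The theorem follows from a sharp Sobolev inequality.

\begin{prop}\label{sharp}
For all $(\xi,\eta)\in\overline\Omega$ we have $\|v_{\xi,\eta}\|^2\le M$, with equality exactly at $(\frac\pi2,\pm l)$. In particular, by \eqref{repr},
\begin{equation}\label{sob}
\|\phi^o\|_\infty\le\sqrt M\,\|\phi\|\qquad\forall\phi\in H .
\end{equation}
\end{prop}

We shall use the Fej\'er--Jackson inequality \cite{Jackson}:
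\begin{equation}\label{FJ}
s_n(t):=\sum_{m=1}^n\frac{\sin mt}{m}>0\qquad\text{for }0<t<\pi,\ n\ge1 .
\end{equation}
Here is Landau's proof \cite{Landau}. If $n\ge2$ is the first index for which \eqref{FJ} fails, then $s_n$ has a nonpositive minimum at some $t\in(0,\pi)$. The equation $s_n'(t)=0$ reads $\sin(n+\frac12)t=\sin\frac t2$. Hence $\sin nt=\sin\frac t2\,\big(\cos\frac t2-\cos(n+\frac12)t\big)\ge0$, and $s_{n-1}(t)\le0$, a contradiction.

\begin{proof}[Proof of Proposition \ref{sharp}]
\emph{Step 1: loads on the edges.} Fix $m\ge1$, put $z=ml$, and consider the odd function
\[
w(y):=\Big(\frac2{1-\sigma}+z\coth z\Big)\sinh my-my\cosh my .
\]
It satisfies $w''=m^2w-2m^2\sinh my$, and
\[
w(l)=\frac{2\sinh z}{1-\sigma},\qquad w'(l)=m\Big(\frac{1+\sigma}{1-\sigma}\cosh z+\frac z{\sinh z}\Big).
\]
Therefore $w''''-2m^2w''+m^4w=0$ and, at $y=\pm l$,
\[
w''-\sigma m^2w=0,\qquad (2-\sigma)m^2w'-w'''=m^3h(z)\sinh z=\frac{w(l)}{\pi c_m}.
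\]
For $\phi\in H$ let $\phi_m(y)=\int_0^\pi\phi(x,y)\sin mx\,dx$. Integrating by parts, first in $x$ and then in $y$, we obtain
\begin{align*}
(w\sin mx,\phi)&=\int_{-l}^l\Big[(w''-\sigma m^2w)\phi_m''+2(1-\sigma)m^2w'\phi_m'+(m^4w-\sigma m^2w'')\phi_m\Big]dy\\
&=\frac{w(l)}{\pi c_m}\big(\phi_m(l)-\phi_m(-l)\big).
\end{align*}
Thus, with $e_m:=\frac{w(y)}{w(l)}\sin mx$, the number $c_m(e_m,\phi)$ is the $m$-th sine coefficient of $\phi^o(\cdot,l)$. In particular $(e_m,e_n)=\delta_{mn}/c_m$. Since $\sum c_m<\infty$, the series $\sum c_m\sin(m\xi)\,e_m$ converges in $H$, uniformly in $\xi$. Its scalar product with $\phi$ is the sine series of the continuous function $\phi^o(\cdot,l)$. Being uniformly convergent, this has sum $\phi^o(\xi,l)$. By \eqref{repr},
\begin{equation}\label{edge}
v_{\xi,l}=\sum_{m\ge1}c_m\sin(m\xi)\,e_m,\qquad \|v_{\xi,l}\|^2=\sum_{m\ge1}c_m\sin^2m\xi .
\end{equation}

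\emph{Step 2: the midpoint is the worst position.} For $z>0$ put $r=z\coth z$ and $s=z^2/\sinh^2z$, so that $0<s<1<r$. Then $zh(z)=(3+\sigma)r+(1-\sigma)s$ and
\[
z\,\big(zh(z)\big)'=(3+\sigma)(r-s)-2(1-\sigma)\,s\,(r-1)>0,
\]
because $r-s>s(r-1)>0$. Hence $b_m:=m^2c_m$ decreases strictly, and it tends to $0$ since $h>3$. Summation by parts in \eqref{edge} gives
\[
\|v_{\xi,l}\|^2=\sum_{n\ge1}(b_n-b_{n+1})P_n(\xi),\qquad P_n(\xi):=\sum_{m=1}^n\frac{\sin^2m\xi}{m^2}.
\]
Each $P_n$ is symmetric about $\frac\pi2$, and $P_n'(\xi)=s_n(2\xi)>0$ on $(0,\frac\pi2)$ by \eqref{FJ}. So $\|v_{\xi,l}\|^2$ is maximal only at $\xi=\frac\pi2$, where it equals $M(l)$.

\emph{Step 3: interior loads.} Let $0<\eta<l$. Steps 1 and 2, applied to the narrower plate $\Omega_\eta=(0,\pi)\times(-\eta,\eta)$, give
\[
|\phi^o(\xi,\eta)|^2\le M(\eta)\,\|\phi\|^2_{\Omega_\eta}\le M(\eta)\,\|\phi\|^2\qquad\forall\phi\in H .
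\]
Thus $\|v_{\xi,\eta}\|^2\le M(\eta)$, and $M(\eta)<M(l)$ because $h$ is strictly decreasing. Finally, $v_{\xi,-\eta}=-v_{\xi,\eta}$ and $v_{\xi,0}=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) By \eqref{repr} and Proposition \ref{sharp},
\begin{equation}\label{CS}
|v_{\xi,\eta}(x,y)|=|(v_{\xi,\eta},v_{x,y})|\le\|v_{\xi,\eta}\|\,\|v_{x,y}\|\le M ,
\end{equation}
and the value $M$ is reached exactly when both $(\xi,\eta)$ and $(x,y)$ belong to $\{(\frac\pi2,\pm l)\}$.

(ii) Each $v_{\xi,\eta}$ with $(\xi,\eta)\in\tilde\Omega$ lies in $K_\psi$, so it is its own projection. Its gap function is $2v_{\xi,\eta}(\cdot,l)$, and \eqref{CS} gives the claim.

(iii) Here $\MO=M$, so the case $\gamma\ge M$ is contained in (ii). Let $\gamma<M$. The continuous function $\eta\mapsto\max_{\OO}|v_{\pi/2,\eta}|$ equals $0$ at $\eta=0$ and $M$ at $\eta=l$, so it equals $\gamma$ at some $\bar\eta$. Then $v_{\pi/2,\bar\eta}\in K_\psi$ for every $\psi\in\Psi_\gamma$, and $T_{\pi/2,\bar\eta}$ produces the maximal gap $2\gamma$ whatever the obstacle. For $\psi\equiv\gamma$ no admissible displacement has a larger gap.
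\end{proof}

\begin{rem}\label{last}
For symmetric $\OO$ and $\gamma>\MO$, \cite[Theorem 4.10]{BFG} also asserts that $\tilde\G^\infty<2\gamma$. By (i) and (ii), this is true if $(\frac\pi2,\pm l)\in\OO$, and in particular if $\OO$ contains the free edges. Otherwise it fails precisely for $\MO<\gamma\le M$. For instance, $\OO=[0,\pi]\times\{0\}$ gives $\MO=0$ and $\tilde\G^\infty=2M$ for all $\gamma>0$.
\end{rem}

We conclude by observing that the same threshold governs all odd forces.

\begin{cor}
Let $\OO\supset L_+\cup L_-$, and let $\F^o$ be the set of odd forces of norm at most $1$. Then
\[
\min_{\psi\in\Psi_\gamma}\ \max_{f\in\F^o}\G^\infty_{f,\psi}=2\min\{\gamma,M\},
\]
and every $\psi\in\Psi_\gamma$ equal to $\gamma$ on $L_+\cup L_-$ is a best obstacle.
\end{cor}

\begin{proof}
Let $f\in\F^o$ and $u=u_{f,\psi}$. By \eqref{VI} with $\varphi=0$ and \eqref{sob}, $\|u\|^2\le\langle f,u^o\rangle\le\sqrt M\|u\|$. Hence $\|u^o\|_\infty\le M$ and $\G^\infty_{f,\psi}\le2M$. If $\psi=\gamma$ on the free edges, then also $\G^\infty_{f,\psi}\le2\gamma$. Conversely, let $t=\min\{1,\gamma/M\}$. By \eqref{CS}, $t\,v_{\pi/2,l}$ lies in every $K_\psi$, so $t\,T_{\pi/2,l}$ always produces the maximal gap $2tM$.
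\end{proof}

When $\OO$ and the obstacles are symmetric in $y$, the solution $u$ for an odd force is odd by uniqueness. Every optimal pair then satisfies $\|u\|_{L^\infty(L_+)}=\min\{\gamma,M\}$. This gives the alternative in \cite[Theorem 4.7]{BFG} and shows that its first case occurs exactly when $\gamma>M$.

\end{document}
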